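# Residuals Reduce Ill-Posedness: Minimax Rates for Correlated Random Coefficient Densities in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a short linear panel with more periods than correlated random coefficients, the coefficient density can be recovered by deconvolving unit-level slope estimates. The unit-level residuals then serve only to learn the error distribution. We ask whether this division of labor loses information, and we show that it loses a power of the sample size. For ordinary smooth errors with unrestricted serial dependence, we derive exact minimax rates at every Sobolev smoothness. When the error distribution is known, each residual degree of freedom lowers the degree of ill-posedness by one half. When it is unknown, the attainable gain depends on how the regressors vary across units. Continuous variation in direction preserves the whole gain if and only if the smoothness is at least half the residual degrees of freedom. With discrete regressors, part of the gain is always lost, and with two periods and one slope all of it is lost. The optimal estimator has a closed form and needs no continuity of the coefficient distribution in the regressors.

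## 1 Introduction

A short panel provides a noisy estimate of each unit's slope, and a large cross section makes it possible to learn how the slopes are distributed. In the correlated random coefficient (CRC) model the slopes may depend arbitrarily on the regressors. Chamberlain (1992) and Graham and Powell (2012) study their mean. Arellano and Bonhomme (2012) identify their density by restricting the serial dependence of the errors. Botosaru and Powell (2026), henceforth BP, remove that restriction and assume instead that the errors are independent of the slopes and regressors.

We work with the regular design of BP, in the form that they take to estimation:

$$
Y_i=X_i\beta_i+D_i,\qquad Y_i,D_i\in\mathbb R^T,\quad X_i\in\mathbb R^{T\times p},\quad T>p,\quad i=1,\dots,n. \tag{1}
$$

BP transform (1) twice. An annihilator of $X_i$ produces a residual that is free of $\beta_i$, and variation in $X_i$ then reveals the law of $D_i$. A left inverse $\tau(X_i)$ produces $\beta_i+\tau(X_i)D_i$, which is deconvolved to obtain the density $f_\beta$. Once the law of $D_i$ is known, the residual is an ancillary statistic and is set aside. Is anything lost by setting it aside? If so, can the loss be recovered when the law of $D_i$ must itself be learned from the regressors?

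We answer both questions. Suppose that $f_\beta$ has Sobolev smoothness $s$ and that the characteristic function of $D_i$ decays no faster than $\|t\|^{-\alpha}$, with $\alpha>T$. The minimax integrated squared error is of exact order

$$
\rho_n(g)=n^{-2s/(2s+2\alpha+p-g)}, \tag{2}
$$

where the gain $g$ is as follows.

| Data | Error law | Regressors | Gain $g$ |
|---|---|---|---|
| $X_i,\ \tau(X_i)Y_i$ | known | continuous or discrete | $0$ |
| $X_i,\ Y_i$ | known | continuous or discrete | $T-p$ |
| $X_i,\ Y_i$ | unknown | continuous | $\min\{T-p,\ s+(T-p)/2\}$ |
| $X_i,\ Y_i$ | unknown | discrete | $\min\{T-2p,\ s+(T-p)/2\}$ |

The first row is the classical deconvolution rate (Fan, 1991), and no choice of bounded left inverse improves on it. The last two rows are our main contribution. They give a quantitative meaning to the directional variation that BP use for identification.

To our knowledge, no rate of convergence for $f_\beta$ has been proved in this model. BP give a heuristic error decomposition for their scalar irregular estimator and leave large-sample theory open. Chen, Jin and Ren (2026) obtain rates for the mean slope when $T=p$. Song, Lee and Ng (2026) develop empirical Bayes methods for heterogeneous coefficients under parametric error dynamics.

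The closest statistical literature concerns replicated measurements with an unknown error law; see Horowitz and Markatou (1996), Li and Vuong (1998), Delaigle, Hall and Meister (2008), Comte and Kappus (2015), and Capitao-Miniconi, Gassiat and Lehéricy (2024). That work relies on independence across replicates or on a specified error process. Neumann (1997) and Johannes (2009) use a separate sample of pure errors. Neither source of information is available in (1). Meister and Neumann (2010) use the joint characteristic function of independent replicates to get around zeros of the error characteristic function. Our estimator for known errors follows their idea of pooling over joint frequencies.

Section 2 states the assumptions, Section 3 gives the rates and examples, and Section 4 constructs the estimator. Section 5 concludes. All proofs are in Appendix A.

#### Notation

Let $m=T-p$, $\imath=\sqrt{-1}$ and $\langle t\rangle=(1+\|t\|^2)^{1/2}$. We write $\varphi_Z$ for the characteristic function of $Z$, and $\mathcal Ff(t)=\int e^{\imath t'y}f(y)\,dy$. For a matrix $x$ of full column rank, $P_x=x(x'x)^{-1}x'$ and $M_x=I_T-P_x$. The *fiber*

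$$\mathcal A(x,u)=\{t\in\mathbb R^T:x't=u\}$$

carries $m$-dimensional Lebesgue measure $\sigma$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the law of $X_i$ and the constants in the assumptions and the estimator. We often drop the index $i$.

## 2 Model

**Assumption 1.** The triples $(X_i,\beta_i,D_i)$ are i.i.d., and $D_i$ is independent of $(\beta_i,X_i)$. The singular values of $X_i$ lie in $[1/B,B]$ for some $B<\infty$.

The law of $X$ is held fixed, and $\mathcal X$ denotes its compact support. The independence restriction survives conditioning on any event determined by $X$. The singular value bounds can therefore be met by restricting attention to a subpopulation.

**Assumption 2.** For constants $s>0$, $\alpha>0$ and $L<\infty$:

(i) $\int\langle u\rangle^{2s}|\varphi_\beta(u)|^2du\le L$, $\ \mathbb E\int|\varphi_{\beta\mid X}(u\mid X)|^2du\le L$, and $\mathbb E[\|\beta\|\mid X]\le L$ a.s.

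(ii) $\mathbb E\|D\|^2\le L$, and for each $x\in\mathcal X$ the residual $M_xD$ has a density on $\ker x'$ bounded by $L$.

(iii) $|\varphi_D(t)|\ge L^{-1}\langle t\rangle^{-\alpha}$ for all $t\in\mathbb R^T$.

Only the marginal density of $\beta$ has to be smooth. Its conditional law may change discontinuously with $X$, and its conditional characteristic function may vanish on open sets. Part (iii) is the usual ordinary smoothness condition. The errors need not be centered, symmetric, stationary or serially independent.

**Assumption 3.** One of the following holds.

(C) *Continuous design.* There is an open cone $\Gamma\subseteq\mathbb R^T\setminus\{0\}$ with $x'\Gamma\supseteq\mathbb R^p\setminus\{0\}$ for every $x\in\mathcal X$, such that $\Pr(\|X'\theta\|\le r)\asymp r^p$ uniformly over unit vectors $\theta\in\Gamma$ and $r\in(0,1]$. In this case set $k=T-p$ and $\gamma=p$.

(D) *Discrete design.* The set $\mathcal X$ is finite, its elements have at least two distinct column spaces, and any two distinct column spaces meet only at zero. In this case set $k=T-2p$ and $\gamma=0$.

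Condition (C) holds with $\Gamma=\mathbb R^T\setminus\{0\}$ if the column space of $X$ has a density that is bounded above and away from zero relative to the rotation-invariant law. Indeed, $\|P_X\theta\|^2$ is $\mathrm{Beta}(p/2,m/2)$ under that law. When $p=1$, every nonempty open symmetric cone satisfies the requirement on $x'\Gamma$, so local variation suffices. When $p=1$, condition (D) covers every finite support that does not lie on a line through the origin.

## 3 Rates of convergence

We first sketch the reasons for the rates. Assumption 1 gives

$$
\mathbb E[e^{\imath t'Y}\mid X=x]=\varphi_{\beta\mid X}(u\mid x)\,\varphi_D(t)\qquad\text{for every }t\in\mathcal A(x,u). \tag{3}
$$

A left inverse uses a single point of the fiber, $t=\tau(x)'u$. But the fiber contains a volume of order $\|u\|^{m}$ of frequencies of comparable length. Each of them measures the same signal, and the sampling errors at well separated points are nearly uncorrelated. Averaging over the fiber divides the variance by $\|u\|^m$.

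To form this average without cancellation, one must know the phase of $\varphi_D$ along the fiber. The phase at $t$ can be learned from units with $X't$ close to zero, which act as stayers for that frequency. In a continuous design, such units exist for a fixed fraction of the relevant frequencies. In a discrete design, they exist only for a volume of order $\|u\|^{T-2p}$. Finally, when $s$ is small the frequencies that matter are so high that the estimated phases are themselves noisy, and this caps the gain at $s+m/2$.

### 3.1 Minimax rates for $f_\beta$

Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2 with the given law of $X$. Define

$$
\mathcal R_n=\inf_{\hat f}\sup_{\mathcal P}\ \mathbb E\|\hat f-f_\beta\|_{L^2}^2,
$$

where $\hat f$ ranges over all functions of $(X_i,Y_i)_{i\le n}$. Define $\mathcal R_n^{o}$ in the same way, but let $\hat f$ also depend on the true law of $D$. For a bounded measurable $\tau$ with $\tau(x)x=I_p$, define $\mathcal R_n^{\tau}$ by letting $\hat f$ depend only on $(X_i,\tau(X_i)Y_i)_{i\le n}$ and the true law of $D$.

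**Theorem 1.** *Let $s>0$ and $\alpha>T$, and let $L$ be sufficiently large. As $n\to\infty$:*

*(i) $\mathcal R_n^\tau\asymp\rho_n(0)$ for every bounded left inverse $\tau$.*

*(ii) $\mathcal R_n^o\asymp\rho_n(T-p)$.*

*(iii) Under Assumption 3,*

$$
\mathcal R_n\asymp\rho_n\!\left(\min\Big\{k,\ s+\frac{T-p}{2}\Big\}\right),
$$

*and the estimator of Section 4 attains this rate.*

*Proof.* See Sections A.3 and A.5. ∎

**Remark 1 (The two-step procedure).** Part (i) describes the procedure of BP with an error-free first step. It is not a theorem about their feasible sieve estimator. By part (iii), a feasible estimator beats this oracle by a power of $n$ in every continuous design, and in every discrete design with $T>2p$.

**Remark 2 (Range of $\alpha$).** Any integrable $\varphi_D$ that satisfies Assumption 2(iii) has $\alpha>T$. We use this inequality only when perturbing the error law in the lower bounds. The same proofs give parts (i) and (ii) for all $\alpha>T-p$. They also give part (iii) in that range under (C) when $2s\ge T-p$.

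### 3.2 Examples

**Example 1 (Regular design, $T=2$, $p=1$).** These are the dimensions of the pooled calorie-demand specification in BP. Deconvolving any bounded left inverse gives $n^{-2s/(2s+2\alpha+1)}$.

Suppose that the angle of the line spanned by $X$ has a density bounded above and away from zero on some arc, however short. Then (C) holds, and

$$
\mathcal R_n\asymp
\begin{cases}
n^{-s/(s+\alpha)}, & s\ge 1/2,\\
n^{-4s/(2s+4\alpha+1)}, & s<1/2.
\end{cases}
$$

For $s\ge1/2$, ignorance of the error law costs nothing. Suppose instead that $X$ takes finitely many values, not all collinear. The oracle rate is still $n^{-s/(s+\alpha)}$, but $\mathcal R_n\asymp n^{-2s/(2s+2\alpha+1)}$, whatever the number of support points.

**Example 2 (Staggered adoption).** Let every unit adopt a binary treatment at one of the dates $1,\dots,T$, with at least two dates having positive probability. After first differencing, $X$ is a coordinate vector, so (D) holds with $p=1$. The density of the treatment effect can be estimated with gain $\min\{T-2,\ s+(T-1)/2\}$, without any never-treated units.

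## 4 Estimation of $f_\beta$

### 4.1 Two identities

Let $\lambda_0$ be the smallest eigenvalue of $\mathbb E M_X$, which is positive by Lemma 1 below. Fix $h>0$ with $h(BL+\sqrt L)\le\lambda_0/2$. This bandwidth does not shrink with $n$. Since $\lambda_0\le1$,

$$
|\varphi_D(t)-1|\le\tfrac12\ \text{ if }\|t\|\le h,\qquad
|\varphi_{\beta\mid X}(x't\mid x)-1|\le\tfrac12\ \text{ if }\|P_xt\|\le h. \tag{4}
$$

The first identity recovers $\varphi_D$ near the origin. It combines the within moment of Chamberlain (1992) with the logarithmic derivative used in Kotlarski-type arguments (Li and Vuong, 1998). Put

$$H_0(t)=\mathbb E[M_Xe^{\imath t'Y}],\qquad H_1(t)=\mathbb E[M_XYe^{\imath t'Y}].$$

For $\|t\|\le h$ we have $\|H_0(t)-H_0(0)\|\le\lambda_0/2$ in operator norm, so the singular values of $H_0(t)$ are at least $\lambda_0/2$. Because $M_XY=M_XD$, independence gives $H_1(t)=H_0(t)\mu(t)$, where $\mu(t)=\mathbb E[De^{\imath t'D}]/\varphi_D(t)$. Hence

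$$
\log\varphi_D(t)=\imath\int_0^1t'\mu(vt)\,dv,\qquad \mu=H_0^{-1}H_1,\qquad\|t\|\le h. \tag{5}
$$

The second identity carries this information to high frequencies. Let $K(x,t)=\langle t\rangle^{\gamma}\mathbf 1\{\|P_xt\|\le h\}$, and define

$$
N(t)=\mathbb E\big[K(X,t)e^{\imath t'Y}\big],\qquad
G(t)=\mathbb E\left[K(X,t)\frac{e^{\imath t'P_XY}}{\varphi_D(P_Xt)}\right].
$$

The function $G$ involves $\varphi_D$ only on the ball covered by (5). Since $x'P_xt=x't$, equation (3) gives

$$
G(t)=\mathbb E\big[K(X,t)\varphi_{\beta\mid X}(X't\mid X)\big],\qquad N(t)=G(t)\varphi_D(t). \tag{6}
$$

Thus $G$ corrects exactly for the fact that the selected units are only approximate stayers.

### 4.2 The estimator

Let $\mathcal T=\Gamma\cup\{\|t\|\le h\}$ under (C), and $\mathcal T=\bigcup_{x\in\mathcal X}\{t:\|P_xt\|\le h\}$ under (D). For a sufficiently large constant $\kappa$, define the window

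$$\mathcal W(x,u)=\{t\in\mathcal A(x,u)\cap\mathcal T:\|t\|\le\kappa\langle u\rangle\}.$$

By (3) and (6), $G(t)\,\mathbb E[e^{\imath t'Y}\mid X=x]=\varphi_{\beta\mid X}(u\mid x)N(t)$ on this window. We treat this as a regression across $t$ whose regressor $N(t)$ is measured with error. As in Angrist and Krueger (1995), sample splitting supplies an instrument.

Split the sample into five parts of size $\lfloor n/5\rfloor$, and let $\mathbb E_j$ denote the average over part $j$.

1. On parts 1 and 2, compute $\hat N_j(t)=\mathbb E_j[K(X,t)e^{\imath t'Y}]$.
2. On part 3, compute the sample analogs $\hat H_0$ and $\hat H_1$. Set $\hat\mu=\hat H_0^{-1}\hat H_1$ where the singular values of $\hat H_0$ are at least $\lambda_0/4$, and $\hat\mu=0$ elsewhere. Insert $\hat\mu$ in the right side of (5), project the result on the closed complex unit disc, and exponentiate. This gives $\hat\varphi_D(t)$ for $\|t\|\le h$.
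3. On part 4, compute $\hat G(t)=\mathbb E_4[K(X,t)e^{\imath t'P_XY}/\hat\varphi_D(P_Xt)]$.
4. With a floor $q_u>0$ specified below, set

$$
\hat Q(x,u)=\max\Big\{\operatorname{Re}\int_{\mathcal W(x,u)}\hat N_2\overline{\hat N_1}\,d\sigma,\ q_u\Big\},
$$

$$
\hat\varphi_\beta(u)=\mathbb E_5\left[\frac1{\hat Q(X,u)}\int_{\mathcal W(X,u)}\overline{\hat N_1(t)}\,\hat G(t)\,e^{\imath t'Y}d\sigma(t)\right].
$$

The density estimator with frequency cutoff $U$ is

$$\hat f_\beta(b)=(2\pi)^{-p}\operatorname{Re}\int_{\|u\|\le U}e^{-\imath u'b}\hat\varphi_\beta(u)\,du. \tag{7}$$

### 4.3 Risk bound

The estimator does not need the pointwise bound in Assumption 2(iii). It is enough that, for some $a\ge0$ and $c_0>0$,

$$
\int_{\mathcal W(x,u)}|\varphi_D|^2d\sigma\ge c_0\langle u\rangle^{-2a}\qquad\text{for all }x\in\mathcal X,\ u\in\mathbb R^p. \tag{8}
$$

In particular, $\varphi_D$ may have zeros.

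**Theorem 2.** *Let Assumptions 1, 2(i)–(ii) and 3 and condition (8) hold. Take $q_u=c_1\langle u\rangle^{-2a}$ with $c_1>0$ sufficiently small, and put*

$$V_n(U)=\frac{U^{2a+p}}{n}+\frac{U^{4a+p+k+\gamma}}{n^2}.$$

*If $n\ge5$, $1\le U\le n^{1/T}$ and $V_n(U)\le2$, then*

$$\mathbb E\|\hat f_\beta-f_\beta\|_{L^2}^2\le C\{U^{-2s}+V_n(U)\}.$$

*Proof.* See Section A.2. ∎

For particular error laws, Theorem 2 gives a larger improvement than the worst-case comparison in Theorem 1.

**Example 3 (Laplace innovations).** Let $p=1$ and let (C) hold with $\Gamma=\mathbb R^T\setminus\{0\}$. Let $D=\Psi\varepsilon$, where $\Psi$ is unknown and nonsingular and $\varepsilon$ has independent standard Laplace coordinates. Then $\varphi_D(t)=\prod_j\{1+(\Psi't)_j^2\}^{-1}$. For almost every $x$ this decays like $|u|^{-2T}$ at the least squares frequencies $ux/(x'x)$. Deconvolving the least squares slopes therefore has integrated variance of order $U^{4T+1}/n$, which leads to the rate $n^{-2s/(2s+4T+1)}$.

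Let $\theta_1,\dots,\theta_T$ be the columns of $(\Psi')^{-1}$. For each $x\in\mathcal X$, some $j$ has $|x'\theta_j|\ge c$, where constants may now depend on $\Psi$. Within unit distance of the point $u\theta_j/(x'\theta_j)\in\mathcal A(x,u)$ we have $\varphi_D\ge c\langle u\rangle^{-2}$. So (8) holds with $a=2$ for large $\kappa$. If $2s\ge T-1$, Theorem 2 with $U=n^{1/(2s+5)}$ gives risk $O(n^{-2s/(2s+5)})$, the rate for a single known Laplace error. For $T=3$ and $s=2$, this is $n^{-4/9}$ in place of $n^{-4/17}$.

## 5 Conclusion

Residuals in a regular CRC panel do more than identify the error law. Used jointly with the slope estimates, they reduce the ill-posedness of the deconvolution. Theorem 1 gives the exact size of this reduction and the part of it that survives when the error law is unknown.

Our tuning constants depend on the design and on the smoothness parameters, and we have not studied their data-driven choice. The results also do not cover nearly singular regressor matrices, the irregular design $T=p$, or the additional uncorrelated random slopes that BP allow in their identification analysis.

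## Appendix A. Proofs

### A.1 Preliminary lemmas

**Lemma 1.** *Under Assumptions 1 and 3:*

*(a) $\mathbb EM_X$ is positive definite.*

*(b) $\mathbb EK(X,t)\asymp1$ on $\mathcal T$.*

*(c) For each sufficiently large $\kappa$, uniformly in $x\in\mathcal X$ and $u$, we have $\sigma(\mathcal W(x,u))\asymp\langle u\rangle^k$, and $\langle t\rangle\asymp\langle u\rangle$ on $\mathcal W(x,u)$.*

*Proof.* Note that $\|x't\|/B\le\|P_xt\|\le B\|x't\|$.

(a) Otherwise some unit vector $v$ lies in the column space of $X$ almost surely. Condition (D) excludes this. Under (C), choose a unit $\theta\in\Gamma$ with $v'\theta\ne0$. Then $\|P_X\theta\|\ge|v'\theta|$ a.s., which contradicts the lower bound in (C).

(b) Under (D), $\mathbb EK(X,t)$ lies between the smallest atom of $X$ and one. Under (C), $\Pr(\|P_Xt\|\le h)$ equals one for $\|t\|\le h$ and is of exact order $\|t\|^{-p}$ on the rest of $\mathcal T$.

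(c) The second claim follows from $\|u\|/B\le\|t\|\le\kappa\langle u\rangle$. Under (C), the upper bound on the volume is immediate. For the lower bound, take $x_0\in\mathcal X$ and a unit vector $u_0$, and choose $t_0\in\Gamma$ with $x_0't_0=u_0$. For $(x,u)$ near $(x_0,u_0)$, the point $t_0+x(x'x)^{-1}(u-x't_0)$ belongs to $\mathcal A(x,u)$ and is near $t_0$. By compactness and scaling, there are $r_0,\kappa_0>0$ such that, for all $x\in\mathcal X$ and $u\neq0$, the set $\mathcal A(x,u)\cap\Gamma\cap\{\|t\|\le\kappa_0\|u\|\}$ contains an $m$-dimensional ball of radius $r_0\|u\|$. This settles the case $\|u\|\ge h/(2B)$. For smaller $u$, the fiber meets $\{\|t\|\le h\}$ in a ball of radius at least $h/2$.

Under (D), let $\tilde x\in\mathcal X$ have a column space different from that of $x$. Then $P_{\tilde x}$ maps $\ker x'$ onto the column space of $\tilde x$, with a kernel of dimension $T-2p$. So $\mathcal A(x,u)\cap\{\|P_{\tilde x}t\|\le h\}$ is a cylinder with a fixed $p$-dimensional ellipsoid as cross section. Its axis has dimension $T-2p$ and passes within $C\|u\|$ of the origin. Its part in $\{\|t\|\le\kappa\langle u\rangle\}$ therefore has volume of exact order $\langle u\rangle^{T-2p}$. Support points with the same column space as $x$ contribute only when $\|u\|\le Bh$, and then contribute a bounded volume. ∎

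**Lemma 2.** *Under Assumptions 1 and 2(ii), let $x\in\mathcal X$ and let $w\in L^2(\mathcal A(x,u))$ have bounded support. Then, whatever the value of $X$,*

$$\mathbb E\Big[\Big|\int w(t)e^{\imath t'Y}d\sigma(t)\Big|^2\ \Big|\ X\Big]\le(2\pi)^mL\int|w|^2d\sigma .$$

*Moreover, $\int_{\mathcal A(x,u)}|\varphi_D|^2d\sigma\le(2\pi)^mL$.*

*Proof.* Write $t=t_0+z$ with $z\in\ker x'$. The modulus of the integral is $|\int w(t_0+z)e^{\imath z'M_xY}dz|$. Given $(X,\beta)$, the vector $M_xY$ is a translate of $M_xD$, so its density is bounded by $L$. Plancherel's theorem gives the first claim. The same bound holds with $D$ in place of $Y$. Apply it to $w=\overline{\varphi_D}$ on a bounded part of the fiber and use Jensen's inequality to obtain the second claim. ∎

### A.2 Proof of Theorem 2

Fix $x\in\mathcal X$ and $\|u\|\le U$. For functions on the window, let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathcal W(x,u),\sigma)$, conjugate linear in the second argument. Put

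$$
R=\langle u\rangle,\quad q=q_u,\quad Q=\|N\|^2,\quad \nu=\frac{R^\gamma}{n},\quad \epsilon^2=\frac{\nu}{q}+\frac{R^k\nu^2}{q^2}.
$$

By (4), (6) and Lemma 1(b), $|G|\asymp1$ on $\mathcal T$. Hence (8) gives $Q\ge q$ when $c_1$ is small. Since $\gamma\le p$ and $k+\gamma\le T$, we have

$$\epsilon^2\le CV_n(U)\le C,\qquad R^{k+\gamma}\le Cn.$$

On the window, $K\le CR^\gamma$ and $\mathbb EK^j\le CR^{(j-1)\gamma}$ for $j=1,2,4$.

*Step 1: the correction $\hat G$.* Let $\|t\|\le h$. Then $\|\mu(t)\|\le2\sqrt L$. By Chebyshev's inequality, the truncation in $\hat\mu(t)$ occurs with probability at most $C/n$. When it does not occur,

$$\hat\mu-\mu=\hat H_0^{-1}\{(\hat H_1-H_1)-(\hat H_0-H_0)\mu\}.$$

Thus $\mathbb E\|\hat\mu(t)-\mu(t)\|^2\le C/n$. By (4), $|\log\varphi_D(t)|<1$, so projection on the unit disc does not increase the error. It follows that $|1/\hat\varphi_D|\le e$ and $\mathbb E|1/\hat\varphi_D(t)-1/\varphi_D(t)|^2\le C/n$.

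Now let $t$ lie in the window and condition on part 3. The variance of $\hat G(t)$ is at most $C\,\mathbb EK^2/n\le C\nu$. By Cauchy–Schwarz, its squared bias is at most

$$\mathbb EK\cdot\mathbb E_X\big[K\,|1/\hat\varphi_D(P_Xt)-1/\varphi_D(P_Xt)|^2\big],$$

which has expectation at most $C/n$. Therefore

$$\mathbb E|\hat G(t)-G(t)|^2\le C\nu,\qquad\mathbb E|\hat G(t)|^2\le C. \tag{9}$$

*Step 2: the weights.* Let $e_j=\hat N_j-N$. For a fixed $w$, the quantity $(e_j,w)$ is a centered average of independent copies of $\xi=\int K(X,t)e^{\imath t'Y}\overline{w(t)}\,d\sigma$. Lemma 2, applied conditionally on $X$, gives $\mathbb E|\xi|^2\le CR^\gamma\|w\|^2$. Cauchy–Schwarz and Lemma 1(c) give $|\xi|^2\le CR^{2\gamma+k}\|w\|^2$. The fourth moment of the centered average is at most $C\{(\mathbb E|\xi|^2)^2/n^2+\mathbb E|\xi|^4/n^3\}$. Since $R^{k+\gamma}\le Cn$,

$$\mathbb E|(e_j,w)|^4\le C\nu^2\|w\|^4 .$$

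In the same way $\mathbb E|e_j(t)|^4\le C\nu^2$, and so $\mathbb E\|e_j\|^4\le CR^{2k}\nu^2$.

Define $\Delta=|(N,e_1)|+|(e_2,N)|+|(e_2,e_1)|$. Conditioning on $e_1$ for the last term, and using $Q\ge q$, we obtain

$$\mathbb E\Delta^4\le C(\nu Q+R^k\nu^2)^2\le C(Qq\epsilon^2)^2 .$$

We have $|\hat Q-Q|\le\Delta$ and $\hat Q\ge q$. Hence $Q/\hat Q\le1+\Delta/\hat Q\le1+\Delta/q$, and

$$\frac{\Delta}{\hat Q}\le\frac\Delta Q+\frac{\Delta^2}{Qq}.$$

These inequalities give $\mathbb E(\Delta/\hat Q)^2\le C\epsilon^2$ and $\mathbb E(Q/\hat Q)^2\le C$.

Let $\hat w=\hat N_1/\hat Q$. Then $|(N,\hat w)-1|\le2\Delta/\hat Q$ and $\|\hat w\|^2\le2Q/\hat Q^2+2\|e_1\|^2/q^2$. Consequently,

$$
\mathbb E|(N,\hat w)-1|^2\le C\epsilon^2,\qquad
\mathbb E\|\hat w\|^2\le C\Big(\frac1q+\frac{R^k\nu}{q^2}\Big)=\frac{C\epsilon^2}{\nu}. \tag{10}
$$

*Step 3: the final average.* Condition on parts 1–4 and consider an observation in part 5 with $X=x$. By (3), its summand in $\hat\varphi_\beta(u)$ has mean $\varphi_{\beta\mid X}(u\mid x)\,(\hat G\varphi_D,\hat w)$. By (6),

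$$(\hat G\varphi_D,\hat w)-1=\{(N,\hat w)-1\}+((\hat G-G)\varphi_D,\hat w).$$

The functions $\hat G$ and $\hat w$ are independent. By (9), (10), Cauchy–Schwarz and the second claim of Lemma 2, the right side has second moment at most $C\epsilon^2$.

By Lemma 2, the conditional second moment of the summand is at most $C\|\hat G\hat w\|^2$, which has expectation at most $C\epsilon^2/\nu$. All these bounds are uniform in $x$. Adding squared bias and variance, and using $n\nu=R^\gamma$, gives

$$
\mathbb E|\hat\varphi_\beta(u)-\varphi_\beta(u)|^2\le C\epsilon^2\,\mathbb E|\varphi_{\beta\mid X}(u\mid X)|^2+C\Big(\frac{R^{2a}}n+\frac{R^{4a+k+\gamma}}{n^2}\Big).
$$

By Assumption 2(i), the integral over $\|u\|\le U$ is at most $CV_n(U)$, and the omitted frequencies contribute at most $LU^{-2s}$. Plancherel's theorem completes the proof. ∎

### A.3 Proof of Theorem 1: upper bounds

In each case take $U=n^{1/(2s+2\alpha+p-g)}$, where $g$ is the claimed gain, and invert as in (7).

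For (i), the sample mean of $e^{\imath u'\tau(X)Y}/\varphi_D(\tau(X)'u)$ is unbiased for $\varphi_\beta(u)$ and has variance at most $C\langle u\rangle^{2\alpha}/n$.

For (ii), use the sample mean of

$$\int\overline{\varphi_D(t)}e^{\imath t'Y}d\sigma(t)\Big/\int|\varphi_D|^2d\sigma,$$

with both integrals taken over $\{t\in\mathcal A(X,u):\|M_Xt\|\le\langle u\rangle\}$. It is unbiased by (3). By Lemma 2, its variance is at most $C\langle u\rangle^{2\alpha-m}/n$. In both cases the risk is at most $C(U^{-2s}+U^{2\alpha+p-g}/n)\le C\rho_n(g)$.

For (iii), Lemma 1(c) gives (8) with $2a=2\alpha-k$. Both designs have $k-\gamma=m-p$. Hence

$$
V_n(U)=\frac{U^{2\alpha+p-k}}n+\frac{U^{4\alpha+2p-m}}{n^2}=U^{-2s}\big(U^{g-k}+U^{2g-2s-m}\big)\le2U^{-2s}.
$$

Also $U^T\le n$, because $g\le m\le\alpha$. Theorem 2 applies. ∎

### A.4 An information inequality for mixtures

The bound on the gain at $s+m/2$ requires comparing two mixtures of product measures. Such comparisons are familiar from functional estimation (Robins et al., 2009). Here the nuisance perturbations are localized in frequency and overlap in the sample space, so we use the following lemma. Its last step is a pigeonhole device similar to that of Raghavendra and Tan (2012).

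**Lemma 3.** *Let $Z_1,Z_2,\dots$ be i.i.d. given a random element $\eta$. Let $S_i=S(\eta,Z_i)$ be real and square integrable, with $\mathbb E[S_i\mid\eta]=0$. Define*

$$
v_l=\mathbb E\big(\mathbb E[S_1\mid Z_1,\dots,Z_l]\big)^2,\qquad
I_l=\mathbb E\Big(\mathbb E\Big[\sum_{i\le l}S_i\,\Big|\,Z_1,\dots,Z_l\Big]\Big)^2 .
$$

*Then $I_n\le6n\,v_{2n}$.*

*Proof.* Both sequences are second moments of martingales, so they are nondecreasing. Fix $l\ge2$ and put

$$A_i=\mathbb E[S_i\mid Z_1,\dots,Z_l],\qquad\tilde A_i=\mathbb E[S_i\mid Z_i,Z_3,\dots,Z_l],\qquad i=1,2.$$

Since $\mathbb E[S_1\mid\eta,Z_2,\dots,Z_l]=0$, we have $\mathbb EA_1\tilde A_2=\mathbb ES_1\tilde A_2=0$. Likewise $\mathbb E\tilde A_1A_2=0$. Given $(\eta,Z_3,\dots,Z_l)$, the variables $\tilde A_1$ and $\tilde A_2$ are i.i.d., so $\mathbb E\tilde A_1\tilde A_2\ge0$. By Cauchy–Schwarz and exchangeability,

$$\mathbb EA_1A_2=\mathbb E(A_1-\tilde A_1)(A_2-\tilde A_2)-\mathbb E\tilde A_1\tilde A_2\le v_l-v_{l-1}.$$

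Thus $I_l\le lv_l+l^2(v_l-v_{l-1})$. Some $l\in\{n+1,\dots,2n\}$ has $v_l-v_{l-1}\le v_{2n}/n$. For this $l$, $I_n\le I_l\le6nv_{2n}$. ∎

### A.5 Proof of Theorem 1: lower bounds

Let $U$ be large and $\delta=U^{-s-p/2}$. Constants below do not depend on $U$. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard facts that $d_H$ bounds total variation and that $d_H^2$ is subadditive over products.

*Step 1: coefficient laws.* Take an even nonnegative smooth function supported in the ball of radius $1/2$ in $\mathbb R^p$. Let $\psi$ be its self-convolution, normalized so that $\psi(0)=1$. Then $\psi$ is even, nonnegative and supported in the unit ball, and it is the characteristic function of a Schwartz density $f_0$.

Let $u_1,\dots,u_J$ contain one point from each pair $\pm u$ in $5\mathbb Z^p$ with $U\le\|u\|\le2U$, so that $J\asymp U^p$. The functions $\psi_j(u)=\psi(u-u_j)+\psi(u+u_j)$ have disjoint supports. For $\omega\in[-1,1]^J$, put

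$$
f_\omega(b)=f_0(b)\Big\{1+2\delta\sum_j\omega_j\cos(u_j'b)\Big\},\qquad\mathcal Ff_\omega=\psi+\delta\sum_j\omega_j\psi_j .
$$

Call $\omega\in\{-1,1\}^J$ *good* if $\sup_b|2\delta\sum_j\omega_j\cos(u_j'b)|\le1/2$. For uniformly random signs and fixed $b$, Hoeffding's inequality shows that this modulus exceeds $1/4$ with probability at most $2\exp(-cU^{2s})$. The sum is $2\pi$-periodic in each coordinate and has a Lipschitz constant polynomial in $U$. A union bound over a grid shows that at least half of all sign vectors are good for large $U$.

If $\omega$ differs from a good vector in at most one coordinate and $\delta\le1/8$, then $0\le f_\omega\le2f_0$ and $\int f_\omega=1$. We use only such $\omega$. Since $\delta^2JU^{2s}\le C$, Assumption 2(i) holds for large $L$ whenever each conditional density of $\beta$ is $f_\omega$ or $f_0$.

*Step 2: error laws.* Fix an integer $\ell$ with $2\ell>T+2$. Let $f_*$ be the convolution of the analog of $f_0$ on $\mathbb R^T$ with the Student density proportional to $\langle y\rangle^{-2\ell}$. Then $f_*(y)\asymp\langle y\rangle^{-2\ell}$. Its characteristic function is supported in the unit ball, and it is nonnegative because the Student law is a normal scale mixture. The function $\langle t\rangle^{-\alpha}$ is the characteristic function of a normal vector with a gamma distributed variance. Hence

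$$\varphi_0(t)=\tfrac12\mathcal Ff_*(t)+\tfrac12\langle t\rangle^{-\alpha}$$

is the characteristic function of a density that is at least $f_*/2$.

Call $\vartheta:\mathbb R^T\to\mathbb R$ a *phase* if it is smooth and odd, vanishes for $\|t\|\le U/(3B)$, and has derivatives of orders $1,\dots,2\ell$ bounded independently of $U$. The function $\varphi_0(e^{\imath\vartheta}-1)$ is then Hermitian, and its derivatives up to order $2\ell$ have $L^1$ norm at most $CU^{T-\alpha}$. Its inverse Fourier transform is therefore real, has integral zero, and is bounded in modulus by $CU^{T-\alpha}\langle y\rangle^{-2\ell}$. Since $\alpha>T$, this is at most $f_*(y)/4$ for large $U$.

So $\varphi_D=\varphi_0e^{\imath\vartheta}$ is the characteristic function of a density that is at least $f_*/4$ and has bounded second moment. The density of $M_xD$ is at most $\int_{\ker x'}\varphi_0\,d\sigma\le C$, and $|\varphi_D|\ge\langle t\rangle^{-\alpha}/2$. Thus Assumption 2(ii)–(iii) holds for large $L$. For $\|t\|>1$, all derivatives of $\varphi_D$ up to order $\ell$ are bounded by $C\langle t\rangle^{-\alpha}$.

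*Step 3: three tools.* Under any of these laws, or any mixture of them, the conditional density $\mathsf f$ of $Y$ given $X$ satisfies $\mathsf f(y\mid x)\ge c\langle y\rangle^{-2\ell}$. This follows from $f_D\ge f_*/4$ and $\Pr(\|\beta\|\le2L\mid X)\ge1/2$. By Plancherel's theorem, any real function $F$ then satisfies

$$
\int\frac{F(y)^2}{\mathsf f(y\mid x)}\,dy\le C\sum_{|r|\le\ell}\int|\partial^r\mathcal FF(t)|^2dt, \tag{11}
$$

where $r$ is a multi-index. When $F$ is a difference of two of these conditional densities, the left side bounds their squared Hellinger distance.

Next, suppose that a set $\mathcal S\subseteq\{\|t\|\ge cU\}$ lies within bounded distance of an affine subspace of dimension $d$. Summing over dyadic shells gives

$$\int_{\mathcal S}\langle t\rangle^{-v}dt\le CU^{d-v}\qquad\text{for }v>d. \tag{12}$$

The last tool is Assouad's argument (Tsybakov, 2009, Section 2.7). Let $\beta$ have density $f_\omega$ on a fixed set of regressor values of positive probability, and density $f_0$ elsewhere. Draw the phase from any distribution, which may depend on $\omega$. Let $\mathbb P_\omega$ be the resulting law of the sample, and let $\omega^j$ be $\omega$ with its $j$th sign reversed.

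For an estimator $\hat f$, put $\mathcal L_j(\omega)=\mathbb E_\omega\int_{\operatorname{supp}\psi_j}|\mathcal F\hat f-\varphi_\beta|^2$. The two-point bound gives

$$\mathcal L_j(\omega)+\mathcal L_j(\omega^j)\ge c\delta^2\{1-d_H(\mathbb P_\omega,\mathbb P_{\omega^j})\}.$$

The maximal risk is at least $c\,2^{-J}\sum_{\omega\text{ good}}\sum_j\{\mathcal L_j(\omega)+\mathcal L_j(\omega^j)\}$. It is therefore at least $c\delta^2J\asymp U^{-2s}$ provided that

$$
\bar d^{\,2}:=\max_{\omega\text{ good}}\frac1J\sum_jd_H^2(\mathbb P_\omega,\mathbb P_{\omega^j})\le\frac14 . \tag{13}
$$

Put $E_g=n\delta^2U^{g-2\alpha}=nU^{-(2s+2\alpha+p-g)}$. If $\bar d^{\,2}\le CE_g$ or $\bar d^{\,2}\le CE_g^2$, then (13) holds when $U$ is a large multiple of $n^{1/(2s+2\alpha+p-g)}$. The minimax risk is then at least $c\rho_n(g)$. We verify one of these two bounds for each relevant $g$.

*Step 4: known errors ($g=m$ and $g=0$).* Take $\varphi_D=\varphi_0$, and let $\beta\sim f_\omega$ independently of $X$. Reversing $\omega_j$ changes $\varphi_{Y\mid X}(t\mid x)$ by $\pm2\delta\psi_j(x't)\varphi_0(t)$. This function is supported within bounded distance of two fibers, where $\|t\|\ge(U-1)/B$. By (11) and (12), $\bar d^{\,2}\le Cn\delta^2U^{m-2\alpha}=CE_m$. This proves (ii), and it also gives $\mathcal R_n\ge c\rho_n(m)$.

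For (i), integrate $\mathsf f(\cdot\mid x)$ over the unit ball around $xv$ in the affine space $\{y:\tau(x)y=v\}$. Since $\tau$ is bounded, the conditional density of $\tau(x)Y$ at $v$ is at least $c\langle v\rangle^{-2\ell}$. So (11) holds on $\mathbb R^p$. Reversing $\omega_j$ changes the characteristic function of $\tau(x)Y$ by $\pm2\delta\psi_j(u)\varphi_0(\tau(x)'u)$, and $\|\tau(x)'u\|\ge\|u\|/B$. Hence $\bar d^{\,2}\le Cn\delta^2U^{-2\alpha}=CE_0$.

*Step 5: discrete designs ($g=T-2p$).* We offset each sign of $\omega$ by a sign change in $\varphi_D$, wherever the other support points cannot detect it. Fix $x_1\in\mathcal X$. Let $\beta$ have density $f_\omega$ given $X=x_1$, and density $f_0$ otherwise. Let $\chi$ be an even smooth function that equals one on the unit ball and vanishes outside the ball of radius two. Use the phase

$$
\vartheta_\omega(t)=\pi\prod_{x\in\mathcal X\setminus\{x_1\}}\{1-\chi(x't)\}\ \sum_{j:\,\omega_j=-1}\{\chi(x_1't-u_j)-\chi(x_1't+u_j)\}.
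$$

The summands have disjoint supports, so this is a phase for large $U$.

For $x\ne x_1$, the phase vanishes wherever $\psi(x't)\ne0$. The law of $Y$ given $X=x$ thus does not depend on $\omega$.

For $x=x_1$, reversing $\omega_j$ can change $\varphi_{Y\mid X}$ only where $x_1't\in\operatorname{supp}\psi_j$. There it equals $\delta\psi_j(x_1't)\varphi_0(t)\,\omega_je^{\imath\vartheta_\omega(t)}$. The factor $\omega_je^{\imath\vartheta_\omega(t)}$ equals one unless $\|x't\|\le2$ for some $x\ne x_1$. The change is therefore confined to the sets

$$\{t:\|x_1't\mp u_j\|\le1,\ \|x't\|\le2\},\qquad x\ne x_1 .$$

If $x$ and $x_1$ have the same column space, such a set is empty for large $U$. Otherwise the matrix $(x_1,x)$ has rank $2p$, and the set lies within bounded distance of an affine subspace of dimension $T-2p$. The change and its derivatives up to order $\ell$ are bounded by $C\delta\langle t\rangle^{-\alpha}$. By (11) and (12), $\bar d^{\,2}\le CE_{T-2p}$.

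*Step 6: random phases ($g=s+m/2$).* Let $\beta\sim f_\omega$ independently of $X$. Let $\chi_*$ be an even smooth function on $\mathbb R^T$ that equals one on the ball of radius $\sqrt T$ and vanishes outside the ball of radius $2\sqrt T$. Let $\Lambda$ contain one point from each pair $\pm z\in\mathbb Z^T$ with $\|z\|\ge U/(2B)$. Draw independent uniform signs $\eta=(\eta_z)_{z\in\Lambda}$, common to all units, and set

$$
\vartheta_\eta(t)=\pi\sum_{z:\,\eta_z=-1}\{\chi_*(t-z)-\chi_*(t+z)\},\qquad\varphi_D=\varphi_\eta:=\varphi_0e^{\imath\vartheta_\eta}.
$$

The supports have bounded overlap, so $\vartheta_\eta$ is a phase for large $U$.

Fix a good $\omega$ and an index $j$, and replace $\omega_j$ by a parameter $\lambda\in[-1,1]$. The conditional density $\mathsf f_{\eta,\lambda}(y\mid x)$ is affine in $\lambda$. Its derivative $\dot{\mathsf f}_\eta$ has Fourier transform $\delta\psi_j(x't)\varphi_\eta(t)$. Put $Z_i=(X_i,Y_i)$ and $S=\dot{\mathsf f}_\eta/\mathsf f_{\eta,\lambda}$. Given $\eta$, the score $S$ has mean zero because $\psi_j(0)=0$, and it has a bounded second moment by (11).

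The mixture density of the sample is a positive polynomial in $\lambda$, with score $\mathbb E[\sum_iS_i\mid Z_1,\dots,Z_n]$. Its Fisher information is thus the quantity $I_n$ of Lemma 3. Integrating the derivative of the root density over $\lambda$ and applying Cauchy–Schwarz gives

$$d_H^2(\mathbb P_\omega,\mathbb P_{\omega^j})\le\sup_\lambda I_n\le6n\sup_\lambda v_{2n}. \tag{14}$$

Let $\mathcal Z=(Z_2,\dots,Z_{2n})$ and $\tilde\varphi(t)=\mathbb E[\varphi_\eta(t)\mid\mathcal Z]$. By Bayes' rule, $\mathbb E[S_1\mid Z_1,\mathcal Z]$ is the ratio of the posterior means of $\dot{\mathsf f}_\eta$ and $\mathsf f_{\eta,\lambda}$ given $\mathcal Z$, evaluated at $Z_1$. The denominator is the density of $Y_1$ given $(X_1,\mathcal Z)$. By (11) and the product rule,

$$
v_{2n}\le C\delta^2\int\Pr(X't\in\operatorname{supp}\psi_j)\sum_{|r|\le\ell}\mathbb E|\partial^r\tilde\varphi(t)|^2\,dt. \tag{15}
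$$

Only points with $\|t\|\ge(U-1)/B$ contribute. For such a point, choose $z\in\Lambda$ so that $z$ or $-z$ is within $\sqrt T/2$ of $t$. Near $t$, the $z$th summand of the phase multiplies $\varphi_\eta$ by exactly $\eta_z$. So $\partial^r\varphi_\eta(t)$ equals $\eta_z$ times a function of the other signs $\eta_{-z}$, and this function is bounded by $C\langle t\rangle^{-\alpha}$. By Jensen's inequality,

$$\mathbb E|\partial^r\tilde\varphi(t)|^2\le C\langle t\rangle^{-2\alpha}\,\mathbb E\big(\mathbb E[\eta_z\mid\mathcal Z,\eta_{-z}]\big)^2 .$$

Given $\eta_{-z}$, let $\mathsf p_\pm$ be the densities of $\mathcal Z$ under $\eta_z=\pm1$. Conditionally on $\eta_{-z}$, the last second moment equals

$$\frac12\int\frac{(\mathsf p_+-\mathsf p_-)^2}{\mathsf p_++\mathsf p_-}\le d_H^2(\mathsf p_+,\mathsf p_-).$$

Reversing $\eta_z$ changes $\varphi_{Y\mid X}$ only within distance $3\sqrt T$ of $\pm t$. On that set, the coefficient factor in (3) and its derivatives are bounded by $C$. They are bounded by $C\delta$ if $\|x't\|>C_1:=1+3B\sqrt T$, because the term $\psi$ then vanishes. By (11) and subadditivity,

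$$
\mathbb E|\partial^r\tilde\varphi(t)|^2\le Cn\langle t\rangle^{-4\alpha}\{\Pr(\|X't\|\le C_1)+\delta^2\}, \tag{16}
$$

uniformly in $\omega$, $j$ and $\lambda$.

Combine (14)–(16) and sum over $j$. The supports of the $\psi_j$ are disjoint, so

$$
\sum_jd_H^2(\mathbb P_\omega,\mathbb P_{\omega^j})\le Cn^2\delta^2\int_{\|t\|\ge(U-1)/B}\langle t\rangle^{-4\alpha}\{\Pr(\|X't\|\le C_1)+\delta^2\}\,dt .
$$

By Fubini's theorem and (12), the integral is at most $C(U^{m-4\alpha}+\delta^2U^{T-4\alpha})\le CU^{m-4\alpha}$. Dividing by $J\asymp U^p$ gives

$$\bar d^{\,2}\le Cn^2U^{-(2s+4\alpha+2p-m)}=CE_{s+m/2}^2 .$$

Hence $\mathcal R_n\ge c\rho_n(s+m/2)$ in both designs. Step 4 gives $\mathcal R_n\ge c\rho_n(k)$ under (C), and Step 5 gives it under (D). The larger of these two lower bounds is the rate in (iii). ∎
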